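# Schrödinger bridges for nonlinear non-equilibrium diffusions: the Gaussian formula and its corrections to every order

Claude

*Autonomous unpublished manuscript*

## Abstract

A Schrödinger bridge is the most likely evolution of a population between two observed snapshots, given a reference dynamics. Zhang and Stumpf computed it explicitly for a linear, possibly non-gradient drift, constant noise and Gaussian snapshots. We allow a nonlinear drift, state-dependent noise and non-Gaussian snapshots. For snapshots with variance of order $\delta$, noise level $\varepsilon\le\delta$, and almost every pair of snapshot centres, we construct explicit diffusions $\mathbb P^{(k)}$ such that the bridge $\mathbb P^\star$ satisfies $\mathrm{KL}(\mathbb P^\star|\mathbb P^{(k)})\le C_k\delta^k/\varepsilon$ for every $k\ge2$ and small $\delta$. In the linear Gaussian case the expansion stops at its first term and is exact. When the vorticity of the drift varies, we show that Gaussian formulae are accurate if $\delta^2\ll\varepsilon$, whereas the bridge becomes singular to every Gaussian process if $\delta^2\gg\varepsilon$. When two most likely paths compete, we compute the fraction of the population that follows each.

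## 1 Introduction

In many experiments a population can be measured at two times, but its members cannot be followed in between. The Schrödinger bridge problem (SBP) fills the gap with the law on paths that fits both snapshots and is closest in relative entropy to a reference process [2]. For a system out of equilibrium, the reference should have a non-gradient drift.

Zhang and Stumpf [1, Theorem 3] give the mean, covariance and drift of the bridge between Gaussian snapshots when the reference is a multivariate Ornstein–Uhlenbeck (mvOU) process. Their motivating systems, such as gene circuits and the cell cycle, are nonlinear. For these they propose linearising the drift about a fixed point, without an estimate of the error. We work directly with the reference

$$dX_t=f(X_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dB_t,\qquad 0\le t\le T,\tag{1}$$

in $\mathbb R^d$, and with snapshots

$$\rho_0\propto e^{-V_0/\delta},\qquad \rho_T\propto e^{-V_T/\delta},\qquad 0<\varepsilon\le\delta .\tag{2}$$

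The choice $\varepsilon=\delta$ is the system-size scaling of chemical kinetics. The range $\varepsilon\ll\delta$ describes a population whose spread exceeds its intrinsic noise. The drift need not be a gradient or close to linear, and the snapshots may be far apart.

We make three contributions.

- Theorem 1 extends the formula of [1] to (1)–(2), as an asymptotic expansion to every order with error bounds on path space.
- Theorem 2 locates the scale at which Gaussian descriptions of the bridge fail.
- Theorem 3 treats the simplest case excluded by the genericity assumption of Theorem 1.

Proofs are in the Appendix.

## 2 Background and related work

### 2.1 Schrödinger bridges

Put $D=\sigma\sigma^\top$, $h=\sqrt\delta$ and $\theta=\varepsilon/\delta\in(0,1]$. We assume the following.

**(A1)** The maps $f$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ are smooth, with bounded first and second derivatives. The matrix $D$ is bounded and uniformly positive definite.

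**(A2)** The functions $V_0,V_T$ are smooth, with bounded and uniformly positive definite Hessians. They attain their minimum value $0$ at $a$ and $b$ respectively. We write $\mathcal A=\nabla^2V_0(a)^{-1}$ and $\mathcal B=\nabla^2V_T(b)^{-1}$.

Quadratic $V_0,V_T$ give the snapshots $\mathcal N(a,\delta\mathcal A)$ and $\mathcal N(b,\delta\mathcal B)$.

Let $\mathbb Q$ be the law of (1) started from $\rho_0$. A law $\mathbb P$ on $C([0,T],\mathbb R^d)$ is *admissible* if its endpoint marginals are $\rho_0,\rho_T$ and $\mathrm{KL}(\mathbb P|\mathbb Q)<\infty$. If an admissible law exists, there is a unique one of least entropy [18]. This is the bridge $\mathbb P^\star$.

### 2.2 Drifts, marginal flows and action

We use four standard facts.

**(F1) Girsanov's formula** [19; 20, Chapter 7]. Let $\mathbb P^\beta$ be the law of (1) with $f$ replaced by a smooth drift $\beta(t,x)$ of linear growth, started from a law with finite second moment. A law $\mathbb P$ with the same initial law has finite entropy relative to $\mathbb P^\beta$ if and only if, in the canonical filtration,

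$$dX_t=(\beta(t,X_t)+e_t)\,dt+dM_t,\qquad d\langle M\rangle_t=\varepsilon D(X_t)\,dt,\tag{3}$$

with $M$ a continuous martingale started at $0$ and $\mathbb E\|e\|^2<\infty$. Here $\|e\|^2=\int_0^Te_t\cdot D(X_t)^{-1}e_t\,dt$. In that case

$$\varepsilon\,\mathrm{KL}(\mathbb P|\mathbb P^\beta)=\tfrac12\mathbb E\|e\|^2 .$$

Gronwall's lemma then gives $\mathbb E\|X\|_\infty^2<\infty$, so finiteness of the entropy does not depend on $\beta$.

**(F2) Superposition** [21, Theorem 2.5]. Suppose a weakly continuous curve of probability laws solves a Fokker–Planck equation whose coefficients are integrable in space and time against the curve. Then the curve is the marginal flow of a solution of the associated martingale problem.

**(F3) Log-concavity** [22]. If $\nu\propto e^{-V}$ and $\nabla^2V\succeq c\,\mathrm{Id}$ with $c>0$, then $\mathrm{Var}_\nu\,\psi\le c^{-1}\int|\nabla\psi|^2d\nu$ and $W_2^2(\mu,\nu)\le c^{-2}\int|\nabla\log(d\mu/d\nu)|^2d\mu$.

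**(F4) Tonelli and Jacobi** [23]. The Freidlin–Wentzell action [24] and its Hamiltonian are

$$I(x)=\tfrac12\int_0^T(\dot x-f(x))\cdot D(x)^{-1}(\dot x-f(x))\,dt,\qquad H(x,p)=p\cdot f(x)+\tfrac12p\cdot D(x)p .$$

Every minimising sequence of paths from $a$ to $b$ has a subsequence that converges to a minimiser $\varphi$, uniformly and weakly in $H^1$. We call $\varphi$ an *instanton*. With $p=D(\varphi)^{-1}(\dot\varphi-f(\varphi))$ it solves Hamilton's equations, and it has no conjugate point in $(0,T)$.

### 2.3 Related work

For linear references, Gaussian bridges are computed in [1, 3, 5], and the static problem is solved in [4]. Georgakis and Panaretos [6] treat Gaussian references in Hilbert space. The algebra behind our leading term is that of Chen, Georgiou and Pavon [5, Part III], who solve covariance steering with a quadratic state cost. We do not claim that formula as new.

For nonlinear references, [7, 8, 9] design approximate steering laws from local linear or quadratic models. To our knowledge, they do not bound the distance to the true optimal law. Gaussian approximation theorems are available for unconditioned diffusions [10] and for diffusions pinned at points [11, 12]. Fluctuations about instantons are computed by Riccati equations in [13]. In these settings there is no unknown coupling of two snapshots.

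Power series and small-noise expansions of value functions go back to Al'brekht [14] and Fleming [15]. There the cost is given, whereas in the SBP the terminal potential is an unknown. For fixed marginals and reversible references, small-noise expansions appear in [16] and in recent work of Mulcahy and Pal [17]. They start from an optimal transport map, which is generally not explicit. Comparison with a diffusion of prescribed marginal flow, which we use in Lemma 2, also appears in [17].

What we add is an explicit solution of the two-marginal problem at every order, and a proof that it approximates the true bridge. The proof needs no regularity of the Schrödinger potentials and no heat kernel estimates.

## 3 Schrödinger bridges for nonlinear systems

### 3.1 Instantons

Along an instanton $(\varphi,p)$, let $D_t=D(\varphi_t)$ and $W_t=\nabla_x^2H$, and let $A_t$ be the Jacobian in $x$ of $\nabla_pH$. The linearised Hamiltonian flow is

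$$\dot\Phi_t=\begin{pmatrix}A_t&D_t\\-W_t&-A_t^\top\end{pmatrix}\Phi_t,\qquad \Phi_0=\mathrm{Id},\qquad \Phi_t=\begin{pmatrix}\Phi^{11}_t&\Phi^{12}_t\\\Phi^{21}_t&\Phi^{22}_t\end{pmatrix}.$$

We call $(a,b)$ *regular* if the instanton is unique and $N:=\Phi_T^{12}$ is invertible. A classical argument shows that this is the typical case.

**Proposition 1.** *For each $a$, the pair $(a,b)$ is regular for almost every $b$. If $f$ is affine and $\sigma$ is constant, every pair is regular.*

We assume regularity everywhere except in Theorem 3.

### 3.2 The Gaussian term

For $\theta\in[0,1]$ define

$$S=\mathcal A^{-1/2}\Big[\Big(\mathcal A^{1/2}N^{-1}\mathcal BN^{-\top}\mathcal A^{1/2}+\tfrac{\theta^2}4\mathrm{Id}\Big)^{1/2}-\tfrac\theta2\mathrm{Id}\Big]\mathcal A^{-1/2},\qquad \Pi_0=S-N^{-1}\Phi_T^{11},$$

$$J_t=\Phi_t^{11}+\Phi_t^{12}\Pi_0,\qquad \Pi_t=(\Phi_t^{21}+\Phi_t^{22}\Pi_0)J_t^{-1},\qquad K_t=A_t+D_t\Pi_t .$$

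**Proposition 2 (Gaussian term, adapted from [5, Part III]).** *The matrix $J_t$ is invertible and $\Pi_t$ is symmetric on $[0,T]$. Both are smooth in $(t,\theta)$. The process*

$$dY_t=K_tY_t\,dt+\sqrt\theta\,\sigma(\varphi_t)\,dB_t,\qquad Y_0\sim\mathcal N(0,\mathcal A),$$

*has covariance*

$$\mathrm{Cov}(Y_s,Y_t)=(J_s\mathcal A+\theta\Phi^{12}_s)J_t^\top,\qquad s\le t.\tag{4}$$

*Its variance $\Xi_t$ is positive definite, and $\Xi_T=\mathcal B$.*

Let $\mathbb G$ be the Gaussian law of $\varphi+hY$.

### 3.3 The non-Gaussian corrections

For functions $U,R$ of $(t,x)$, put $\beta=f+D\nabla U$ and

$$\mathcal E[U]=\partial_tU+H(x,\nabla U)+\tfrac\varepsilon2\mathrm{tr}(D\nabla^2U),$$

$$\begin{aligned}\mathcal F[U,R]={}&\partial_tR+\beta\cdot\nabla R-\delta\,\nabla\!\cdot\beta+\tfrac\theta2\nabla R\cdot D\nabla R\\&-\tfrac\varepsilon2\mathrm{tr}(D\nabla^2R)-\varepsilon(\nabla\!\cdot D)\cdot\nabla R+\tfrac{\varepsilon\delta}2\partial_i\partial_jD_{ij}.\end{aligned}$$

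Repeated indices are summed. The first expression is the Hamilton–Jacobi–Bellman operator. The second measures the Fokker–Planck defect of $\rho=e^{-R/\delta}$, since

$$\partial_t\rho+\nabla\!\cdot(\rho\beta)-\tfrac\varepsilon2\partial_i\partial_j(D_{ij}\rho)=-\rho\,\mathcal F/\delta.\tag{5}$$

Write $z=x-\varphi_t$. We make both expressions independent of $x$, order by order, using the formal series

$$U=p_t\cdot z+\sum_{n\ge2}h^nu_n(t,z/h),\qquad R=\sum_{n\ge2}h^nr_n(t,z/h).\tag{6}$$

Here $u_n(t,y)$ and $r_n(t,y)$ are polynomials in $y$ of degree at most $n$ that vanish at $y=0$. We start from $u_2=\frac12y\cdot\Pi_ty$ and $r_2=\frac12y\cdot\Xi_t^{-1}y$.

For $n\ge3$, truncate (6) after the terms of index $n-1$. Evaluate $\mathcal E$ and $\mathcal F$ at $x=\varphi_t+hy$, with $\delta=h^2$ and $\varepsilon=\theta h^2$. Let $s_n(t,y)$ and $\tilde s_n(t,y)$ be their Taylor coefficients of $h^n$. Define

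$$\begin{aligned}\mathcal L&=K_ty\cdot\nabla+\tfrac\theta2\mathrm{tr}(D_t\nabla^2),\\ \hat{\mathcal L}&=-(K_t+\theta D_t\Xi_t^{-1})y\cdot\nabla+\tfrac\theta2\mathrm{tr}(D_t\nabla^2),\\ \mathcal M&=\mathrm{tr}(D_t\nabla^2)-D_t\Xi_t^{-1}y\cdot\nabla .\end{aligned}$$

Let $V_{0,n},V_{T,n}$ be the homogeneous Taylor terms of degree $n$ of $V_0$ at $a$ and of $V_T$ at $b$. We require, modulo functions of $t$ alone,

$$\begin{gathered}(\partial_t+\mathcal L)u_n=-s_n,\qquad(\partial_t-\hat{\mathcal L})r_n=\mathcal Mu_n-\tilde s_n,\\ r_n(0,\cdot)=V_{0,n},\qquad r_n(T,\cdot)=V_{T,n}.\end{gathered}\tag{7}$$

This boundary value problem is solved by time integrals of Gaussian moments. For a polynomial $g$ with $\mathbb Eg(Y_T)=0$, put

$$g_t(y)=\mathbb E[g(Y_T)\mid Y_t=y],\qquad w_t(y)=\int_t^T\mathbb E[s_n(\tau,Y_\tau)\mid Y_t=y]\,d\tau,$$

$$F_n(g)=\mathbb E(g_0V_{0,n})(Y_0)-\mathbb E(gV_{T,n})(Y_T)-\int_0^T\mathbb E\big(\nabla g_t\cdot D_t\nabla w_t+g_t\tilde s_n\big)(Y_t)\,dt .$$

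Write $\mathcal B^{-1/2}NSN^\top\mathcal B^{-1/2}=O\,\mathrm{diag}(\lambda_i)O^\top$ with $O$ orthogonal. Let $\mathrm{He}_\alpha(y)$ be the orthonormal Hermite polynomials in the coordinates $O^\top\mathcal B^{-1/2}y$.

**Proposition 3 (Explicit corrections).** *Problem (7) has a unique solution. Its coefficients are smooth in $(t,\theta)\in[0,T]\times[0,1]$. For $\theta>0$, up to a function of $t$,*

$$u_n(t,\cdot)=w_t+\sum_{1\le|\alpha|\le n}\frac{\theta\,F_n(\mathrm{He}_\alpha)}{1-\prod_i(1-\theta\lambda_i)^{\alpha_i}}\,(\mathrm{He}_\alpha)_t .\tag{8}$$

*If (6) is truncated after index $m$, the Taylor polynomials of $\mathcal E$ and $\mathcal F$ of total degree $m$ at $(z,h)=0$ do not depend on $z$.*

Fix a smooth compactly supported function $\chi$ equal to $1$ near $0$, and set

$$U^{(k)}=p_t\cdot z+\tfrac12z\cdot\Pi_tz+\chi(z)\sum_{n=3}^kh^nu_n(t,z/h).$$

Let $\mathbb P^{(k)}$ be the law of

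$$dX_t=(f+D\nabla U^{(k)})(t,X_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dB_t,\qquad X_0\sim\rho_0 .$$

**Theorem 1 (Characterisation of the bridge to every order).** *Assume (A1) and (A2), and let $(a,b)$ be regular. For each $k\ge2$ there are $C_k,\delta_k>0$, independent of $\varepsilon$ and $\delta$, such that for all $0<\varepsilon\le\delta\le\delta_k$ the bridge exists and*

$$\mathrm{KL}(\mathbb P^\star|\mathbb P^{(k)})\le C_k\,\frac{\delta^k}{\varepsilon}.\tag{9}$$

*For $0<\varepsilon\le\delta\le\delta_2$, one can couple $X\sim\mathbb P^\star$ with $Y$ so that*

$$\mathbb E\sup_{t\le T}\big|X_t-\varphi_t-\sqrt\delta\,Y_t\big|^2\le C_2\,\delta^2.\tag{10}$$

*If $f$ is affine, $\sigma$ is constant and the snapshots are Gaussian, then $\mathbb P^\star=\mathbb P^{(k)}=\mathbb G$ for all $k$ and all $0<\varepsilon\le\delta$.*

With $\varepsilon=\delta=1$, the last assertion gives the bridge of [1, Theorem 3] for invertible $\sigma$.

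By (F1), the bound (9) says that the drift is correct in $L^2(\mathbb P^\star)$ up to $O(\delta^{k/2})$, however small $\varepsilon$ is. If $\varepsilon\ge\delta^r$, Pinsker's inequality gives a total variation error $O(\delta^{(k-r)/2})$. This can be made smaller than any given power of $\delta$.

## 4 Results

**When is the bridge Gaussian?** Let $\sigma$ be constant. The *vorticity* $\Omega=\nabla(D^{-1}f)-\nabla(D^{-1}f)^\top$ vanishes for equilibrium drifts and is constant for mvOU drifts. The first correction to the Gaussian drift is $\delta\,q(t,z/h)$, where

$$q(t,y)=\tfrac12\nabla^2f(\varphi_t)[y,y]+D\nabla u_3(t,y).$$

We normalise total variation to take values in $[0,1]$.

**Theorem 2 (Sharp range of Gaussian formulae).** *In the setting of Theorem 1, let $\sigma$ be constant and the snapshots Gaussian. As $\delta\to0$, uniformly in $0<\varepsilon\le\delta$,*

$$\mathrm{KL}(\mathbb P^\star|\mathbb G)=\frac{\delta^2}\varepsilon\big(\kappa_\theta+O(\sqrt\delta)\big),\qquad\kappa_\theta=\tfrac12\int_0^T\mathbb E\,(q\cdot D^{-1}q)(t,Y_t)\,dt.\tag{11}$$

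*In particular, $\mathrm{TV}(\mathbb P^\star,\mathbb G)\to0$ if $\delta^2/\varepsilon\to0$.*

*Suppose also that $\nabla\Omega(\varphi_t)\ne0$ for some $t$. Then $\min_{\theta\in[0,1]}\kappa_\theta>0$. If $\delta\to0$ and $\delta^2/\varepsilon\to\infty$, then*

$$\inf\{\mathrm{TV}(\mathbb P^\star,\mathbb G'):\mathbb G'\text{ a Gaussian law on paths}\}\longrightarrow1 .$$

The critical snapshot width $\sqrt\delta$ is therefore $\varepsilon^{1/4}$.

For an example, take $d=2$, $\sigma=\mathrm{Id}$ and the oscillator $f(x)=(1-|x|^2)x+|x|^2(-x_2,x_1)$, modified outside a large disc so that (A1) holds. Let $a$ lie on the unit circle, and let $b$ be its image under the flow at time $T$. The orbit is the only path of zero action. Along it $W=0$, so $N$ is a positive definite Gramian times an invertible matrix, and $(a,b)$ is regular. The scalar vorticity is $4|x|^2$, so all of Theorem 2 applies.

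**Linearising the drift.** Let $\sigma$ be constant. If $a=b$ is a zero of $f$, then $p=0$ and $W=0$. In that case $\mathbb G$ is the mvOU bridge with drift matrix $\nabla f(a)$, and Theorem 1 justifies the linearisation proposed in [1].

In general $W_t=\sum_ip_{t,i}\nabla^2f_i(\varphi_t)$ is nonzero, and linearisation can fail at leading order, even when it is performed along the instanton. Take

$$d=1,\quad f(x)=\sqrt{1+9x^2},\quad a=b=0,\quad \sigma=T=\theta=\mathcal A=\mathcal B=1 .$$

On paths from $0$ to $0$ we have $I(x)=\frac12\int(\dot x^2+1+9x^2)$. Thus $\varphi=0$, $p=-1$, $W=-9$ and $N=\frac13\sinh3$. By (4) and (10), the endpoint correlation tends to $\sqrt{1+N^2/4}-N/2\approx0.28$. The linearised drift is constant, and gives $N=1$ and correlation $\approx0.62$.

**Competing instantons.** The simplest failure of regularity is a tie between two paths. Let $\Psi$ be the standard normal distribution function.

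**Theorem 3 (Splitting of the population).** *Assume (A1) with $\sigma$ constant. Suppose there are exactly two instantons $\varphi^1,\varphi^2$ from $a$ to $b$, with momenta $p^1,p^2$, and put $\bar p=p^1-p^2$. Let $\rho_0=\mathcal N(a,\delta\mathcal A)$ and $\rho_T=\mathcal N(b+\sqrt\delta\,b',\delta\mathcal B)$, with $b'\in\mathbb R^d$ fixed. As $\delta\to0$ with $0<\varepsilon\le\delta$, the bridge converges weakly to the law with mass $\varpi$ at $\varphi^1$ and mass $1-\varpi$ at $\varphi^2$, where*

$$\varpi=\Psi\left(\frac{-\,\bar p_T\cdot b'}{\sqrt{\bar p_0\cdot\mathcal A\bar p_0}+\sqrt{\bar p_T\cdot\mathcal B\bar p_T}}\right).\tag{12}$$

For $b'=0$ the population splits evenly, with no symmetry assumed between the paths. The proof also shows that a particle's route is asymptotically determined by the side of a hyperplane on which it starts.

## 5 Discussion

The mvOU formula is the terminating case of an expansion that holds for general smooth references. The expansion requires one instanton, one linear matrix equation and Gaussian integrals. Nonlinearity changes the leading term through $W_t$. By Theorem 2, the non-Gaussian corrections cannot in general be omitted once the snapshots are wider than $\varepsilon^{1/4}$.

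**Limitations.** The expansion is asymptotic, and we do not claim that it converges. It concerns concentrated, strongly log-concave snapshots and uniformly elliptic noise. The constants depend on the dimension, the horizon and the other fixed data. The law $\mathbb P^{(k)}$ matches $\rho_0$ exactly, but in general matches $\rho_T$ only to the accuracy given by (9).

## A Theoretical results

Constants $c,C>0$ may change from line to line. They never depend on $\varepsilon$, $\delta$ or the admissible law under consideration. In all estimates $h\le1$.

### A.1 Instantons and the Gaussian term (Propositions 1 and 2)

**Proof of Proposition 1.** Consider the map that sends $p_0$ to the position at time $T$ of the Hamiltonian trajectory from $(a,p_0)$. It is smooth on its open domain, and its derivative is $N$. By Sard's theorem, for almost every $b$ all instantons have invertible $N$.

For $b$ in a bounded set, the instantons are bounded in $H^1$. Comparison with the paths $\varphi_t+(t/T)(\tilde b-b)$ shows that the minimal action is locally Lipschitz in $b$. It is therefore differentiable almost everywhere. The action of the comparison path is a smooth function of $\tilde b$ that touches the minimal action from above at $b$, with gradient $p_T$. At a point of differentiability, all instantons thus share the same $(\varphi_T,p_T)$, and so coincide.

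If $f$ is affine with matrix $A$ and $\sigma$ is constant, then $I$ is strictly convex on paths from $a$. Also $N=\big(\int_0^Te^{sA}De^{sA^\top}ds\big)e^{-TA^\top}$ is invertible. ∎

**Proof of Proposition 2.** We follow [5, Part III]. By Jacobi's condition and regularity, $\Phi^{12}_t$ is invertible on $(0,T]$. Since $\Phi_t$ is symplectic, the matrix $E_t=(\Phi^{12}_t)^{-1}\Phi^{11}_t$ is symmetric and

$$\dot E_t=(\Phi^{12}_t)^{-1}D_t(\Phi_t^{21}-\Phi_t^{22}E_t)=-(\Phi_t^{12})^{-1}D_t(\Phi_t^{12})^{-\top}.$$

Hence $(\Phi^{12}_t)^{-1}J_t=E_t-E_T+S\succeq S\succ0$. Together with $J_0=\mathrm{Id}$, this shows that $J_t$ is invertible. Smoothness in $(t,\theta)$ follows from the formulae.

The equation for $\Phi$ gives $\dot J=KJ$ and

$$\dot\Pi+\Pi A+A^\top\Pi+\Pi D\Pi+W=0.\tag{13}$$

As $\Pi_0$ is symmetric, so is $\Pi_t$.

The matrix $\Gamma_t=J_t^{-1}\Phi_t^{12}$ vanishes at $0$ and equals $(E_t-E_T+S)^{-1}$ for $t>0$. Therefore $\dot\Gamma_t=J_t^{-1}D_tJ_t^{-\top}$. Variation of constants gives $\mathrm{Cov}(Y_s,Y_t)=J_s(\mathcal A+\theta\Gamma_s)J_t^\top$. This is (4), and it shows that $\Xi_t\succ0$.

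Finally, $J_T=NS$ and $S\mathcal AS+\theta S=N^{-1}\mathcal BN^{-\top}$. Hence $\Xi_T=\mathcal B$. ∎

### A.2 Derivation of the corrections (Proposition 3)

**The hierarchy.** Regard each expression as a smooth function of $(t,z,h,\theta)$, and grade its Taylor series by total degree in $(z,h)$. The terms of index $n$ in (6) are homogeneous polynomials of degree $n$. A spatial derivative lowers the degree by one, and $\delta,\varepsilon$ have degree two. In particular, $s_n$ and $\tilde s_n$ have degree at most $n$ in $y$.

The time derivative at fixed $x$ is $\partial_t|_z-\dot\varphi\cdot\nabla$. Write $U=p\cdot z+\tilde U$. By Hamilton's equations, up to a function of $t$,

$$\mathcal E[U]=\partial_t|_z\tilde U+\tilde H(z,\nabla\tilde U)+\tfrac\varepsilon2\mathrm{tr}(D\nabla^2\tilde U).$$

Here $\tilde H(z,\pi)$ is $H(\varphi+z,p+\pi)$ minus its first-order Taylor polynomial. Its quadratic part is $\frac12\pi\cdot D_t\pi+\pi\cdot A_tz+\frac12z\cdot W_tz$.

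The first two terms of $\mathcal F$ equal $\partial_t|_zR+(\beta-\dot\varphi)\cdot\nabla R$, and the series of $\beta-\dot\varphi$ starts with $K_tz$. Consequently, a term of degree $n$ in $\tilde U$ or $R$ affects only degrees at least $n$ in $\mathcal E$ and $\mathcal F$.

In degree two, the parts that depend on $z$ vanish by (13) and by $\dot\Xi=K\Xi+\Xi K^\top+\theta D_t$. In degree $n\ge3$, the two coefficients are

$$(\partial_t+\mathcal L)u_n+s_n\qquad\text{and}\qquad(\partial_t-\hat{\mathcal L})r_n-\mathcal Mu_n+\tilde s_n .$$

So (7) implies the last assertion of the proposition.

**Solving the hierarchy.** The three operators preserve polynomials of degree at most $n$ and annihilate constants. Thus (7) is a finite linear system of ODEs on polynomials modulo constants. Given $\psi=u_n(T,\cdot)$, the first equation gives $u_n=\psi_t+w_t$. The second equation and its initial condition then determine $r_n$. It remains to choose $\psi$.

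Let $\gamma_t$ be the density of $Y_t$. Direct differentiation gives

$$\mathcal L^*(\gamma r)=r\mathcal L^*\gamma+\gamma\hat{\mathcal L}r,\qquad\gamma\mathcal Mu=\nabla\!\cdot(\gamma D_t\nabla u).$$

For centred $g$ we also have $(\partial_t+\mathcal L)g_t=0$ and $\mathbb Eg_t(Y_t)=0$. Since $\partial_t\gamma=\mathcal L^*\gamma$,

$$\frac d{dt}\mathbb E(g_tr_n)(Y_t)=\mathbb E\big(g_t(\partial_t-\hat{\mathcal L})r_n\big)(Y_t)=-\mathbb E\big(\nabla g_t\cdot D_t\nabla u_n+g_t\tilde s_n\big)(Y_t).$$

The terminal condition for $r_n$ therefore holds if and only if

$$\mathfrak B(g,\psi):=\int_0^T\mathbb E(\nabla g_t\cdot D_t\nabla\psi_t)(Y_t)\,dt=F_n(g)$$

for every centred $g$ of degree at most $n$. If $\mathfrak B(g,g)=0$, then $\nabla g=\nabla g_T=0$. So $\mathfrak B$ is positive definite modulo constants for every $\theta\in[0,1]$, including $\theta=0$. This proves existence, uniqueness and smooth dependence.

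For $\theta>0$, Itô's isometry gives

$$\theta\,\mathfrak B(g,\psi)=\mathbb E\,\mathrm{Cov}\big(g(Y_T),\psi(Y_T)\mid Y_0\big).$$

By (4), $\mathrm{Cov}(Y_T\mid Y_0)=\theta NSN^\top$. Two copies of $O^\top\mathcal B^{-1/2}Y_T$ that are conditionally independent given $Y_0$ are therefore standard Gaussian, with cross-covariance $\mathrm{diag}(1-\theta\lambda_i)$. By Mehler's formula, $\mathfrak B$ is diagonal in the basis $\mathrm{He}_\alpha$, with entries $\theta^{-1}\big(1-\prod_i(1-\theta\lambda_i)^{\alpha_i}\big)$. This proves (8). ∎

### A.3 Two estimates for admissible laws

Fix $m\ge3$. Put $U=U^{(m)}$, $\beta=f+D\nabla U$ and

$$\mathcal R(t,z)=\mathcal E[U](t,\varphi_t+z)-\mathcal E[U](t,\varphi_t).$$

For all $z$,

$$|\beta-\dot\varphi|\le C(|z|+h),\qquad|\mathcal R|\le C\min\{(|z|+h)^{m+1},(|z|+h)^2\}.\tag{14}$$

For $|z|\le1$, this follows from Proposition 3 and Taylor's theorem. For $|z|\ge1$, it follows from the linear growth of $\beta$ and the quadratic growth of $\mathcal E[U]$.

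Write an admissible $\mathbb P$ in the form (3). Set

$$Z=X-\varphi,\qquad\zeta=h+|Z_0|+|Z_T|+\|M\|_\infty .$$

The endpoint laws are prescribed and $\varepsilon\le h^2$. So (A2), the Burkholder–Davis–Gundy inequality and Gronwall's lemma give

$$\mathbb E\zeta^n\le C_nh^n\ \text{ for every }n,\qquad\|Z\|_\infty\le C(\zeta+\|e\|).\tag{15}$$

Let $v=D\nabla U+e$ be the drift added to $f$, and let $L_t=\int_0^t\nabla U\cdot dM$. This is a square-integrable martingale. Itô's formula gives

$$\begin{aligned}\Delta&:=\tfrac12\|e\|^2-\int_0^T\mathcal R(t,Z_t)\,dt\\&=\tfrac12\|v\|^2-U(T,X_T)+U(0,X_0)+\int_0^T\mathcal E[U](t,\varphi_t)\,dt+L_T.\end{aligned}\tag{16}$$

By (F1), $\mathbb E\Delta$ and $\varepsilon\,\mathrm{KL}(\mathbb P|\mathbb Q)$ differ by a number that is the same for all admissible laws. Hence the bridge minimises $\mathbb E\Delta$.

**Lemma 1 (Global stability).** *Every admissible law satisfies*

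$$c\,\mathbb E\|e\|^2-Ch^{m+1}\le\mathbb E\Delta\le C\,\mathbb E\|e\|^2+Ch^{m+1}.$$

*Proof.* By (14) and (15),

$$\Big|\int_0^T\mathcal R(t,Z_t)\,dt\Big|\le C\zeta^{m+1}+C\min\{\|e\|^{m+1},\|e\|^2\}.\tag{17}$$

This gives the upper bound. We prove the lower bound path by path.

*Step 1: small $e$.* By (17), there is $e_->0$ such that $\Delta\ge\frac14\|e\|^2-C\zeta^{m+1}$ whenever $\|e\|\le e_-$.

*Step 2: large $e$.* Gronwall's lemma applied to $dX=(f+v)\,dt+dM$ gives $\|Z\|_\infty\le C(1+\zeta+\|v\|)$. Since $\nabla U$ has linear growth, there is a constant $C'$ with

$$\|e\|^2+\int_0^T\nabla U\cdot D\nabla U\,dt\le C'(1+\zeta^2+\|v\|^2).$$

Put $\lambda=1/(2C')$ and

$$\Theta=\sup_{t\le T}\Big(-L_t-\frac\lambda2\int_0^t\nabla U\cdot D\nabla U\,ds\Big)\ge0.$$

The exponential supermartingale inequality gives $\mathbb P(\Theta>s)\le\exp(-\lambda s/\varepsilon)$. So $\bar\zeta=\zeta+\Theta$ obeys the moment bounds in (15).

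By the choice of $\lambda$, we have $\frac12\|v\|^2+L_T\ge\frac14\|v\|^2-\frac14(1+\zeta^2)-\Theta$. The other terms on the second line of (16) are $O(1+\zeta^2)$. Hence, almost surely,

$$\Delta\ge c\|e\|^2-C(1+\bar\zeta^2).\tag{18}$$

In particular, there is $e_+>e_-$ such that $\Delta\ge c\|e\|^2$, with a smaller $c$, whenever $\|e\|\ge e_+$ and $\bar\zeta\le1$.

*Step 3: intermediate $e$.* Let $U^0,\beta^0,\mathcal R^0$ be the values of $U,\beta,\mathcal R$ at $h=0$, with $\theta$ fixed. For an $H^1$ path $x$ from $a$ to $b$, put $e^0=\dot x-\beta^0(t,x)$, and compute $\|e^0\|$ with $D(x)^{-1}$. Apply the ordinary chain rule to $U^0(t,x_t)$ as in (16), and subtract the same identity for $\varphi$. This gives

$$I(x)-I(\varphi)=\tfrac12\|e^0\|^2-\int_0^T\mathcal R^0(t,x_t-\varphi_t)\,dt.\tag{19}$$

There is $c_0>0$, independent of $\theta$, such that $\|e^0\|\ge e_-/2$ implies $I(x)-I(\varphi)\ge c_0$. Otherwise some minimising sequence would have $\|e^0\|\ge e_-/2$. By (F4) and uniqueness of the instanton, it would converge uniformly to $\varphi$. Then (14) and (19) would force $\|e^0\|\to0$, a contradiction.

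Apply this to the path

$$x=X-M-l,\qquad l_t=(1-t/T)(X_0-a)+(t/T)(X_T-b-M_T).\tag{20}$$

It lies in $H^1$ and runs from $a$ to $b$. Suppose that $e_-\le\|e\|\le e_+$ and $\zeta\le1$. By (15), $X$ stays in a fixed ball. Also $x-X=O(\zeta)$ and $e^0-e=O(\zeta)$, uniformly in $t$. Comparing (19) with the definition of $\Delta$ gives

$$\|e^0\|=\|e\|+O(\zeta),\qquad\Delta=I(x)-I(\varphi)+O(\zeta).$$

So there is $\zeta_0\in(0,1]$ such that, in this range of $\|e\|$, the condition $\zeta\le\zeta_0$ implies $\Delta\ge c_0/2\ge c_0\|e\|^2/(2e_+^2)$.

*Conclusion.* If $\bar\zeta\le\zeta_0$, the three steps give $\Delta\ge c\|e\|^2-C\bar\zeta^{m+1}$. If $\bar\zeta>\zeta_0$, the same inequality follows from (18). Take expectations. ∎

**Lemma 2 (A competitor with exact marginals).** *For all sufficiently small $h$ and all $\theta\in(0,1]$, there is an admissible law with $\mathbb E\|e\|^2\le Ch^{2m}$.*

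*Proof.* We build a log-concave flow from $\rho_0$ to $\rho_T$, and then correct the drift so that it generates this flow.

Define

$$R^\circ_t(z)=\tfrac12z\cdot\Xi_t^{-1}z+\chi(z/\varrho)\sum_{n=3}^mh^nr_n(t,z/h).$$

For $h\le\varrho\le1$, homogeneity shows that the second term has Hessian $O(\varrho)$. Fix $\varrho$ so small that $c\,\mathrm{Id}\preceq\nabla^2R^\circ_t\preceq C\,\mathrm{Id}$.

By the boundary conditions in (7), the differences $V_0(a+z)-R_0^\circ(z)$ and $V_T(b+z)-R^\circ_T(z)$ do not depend on $h$ or $\theta$. Both are $O(|z|^{m+1})$ at $0$. Choose a smooth $\alpha:[0,T]\to[0,1]$ with $\alpha(0)=1$ and support in $[0,\tau]$, where $\tau<T/2$. Put

$$R_t=R_t^\circ+\alpha(t)\big(V_0(a+\cdot)-R^\circ_0\big)+\alpha(T-t)\big(V_T(b+\cdot)-R^\circ_T\big).$$

For $t\le\tau$, the Hessian of $R_t$ is within $O(\tau)$ of a convex combination of $\nabla^2V_0$ and $\nabla^2R_0^\circ$. The corresponding statement holds near $T$. So, for a small fixed $\tau$, we have $c\,\mathrm{Id}\preceq\nabla^2R_t\preceq C\,\mathrm{Id}$ for all $t$.

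Let $\tilde\rho_t$ be the probability density proportional to $e^{-R_t(x-\varphi_t)/\delta}$. Its endpoints are $\rho_0$ and $\rho_T$. The Hessian bounds and $|\nabla R_t(0)|\le Ch^2$ give $\int|z|^n\tilde\rho_t\le C_nh^n$.

The terms added to the truncated series (6) have degree at least $m+1$. By Appendix A.2 and the quadratic growth of $\mathcal F=\mathcal F[U,R]$,

$$|\mathcal F(t,x)-\mathcal F(t,\varphi_t)|\le C(|z|+h)^{m+1}\qquad\text{for all }z.$$

By (5) and conservation of mass,

$$\partial_t\tilde\rho+\nabla\!\cdot(\tilde\rho\beta)-\tfrac\varepsilon2\partial_i\partial_j(D_{ij}\tilde\rho)=-\tilde\rho\,\omega,\qquad\omega=\delta^{-1}\Big(\mathcal F-\int\mathcal F\tilde\rho_t\Big).$$

Thus $\omega$ has mean zero under $\tilde\rho_t$, and $\int\omega^2\tilde\rho_t\le Ch^{2m-2}$. By (F3), $\tilde\rho_t$ has Poincaré constant at most $Ch^2$. Every space-time test function $\psi$ therefore satisfies

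$$\Big|\iint\omega\psi\,\tilde\rho\Big|\le Ch^m\Big(\iint|\nabla\psi|^2\tilde\rho\Big)^{1/2}.$$

The Riesz representation theorem gives a Borel field $e(t,x)$ with $\nabla\!\cdot(\tilde\rho e)=\tilde\rho\,\omega$ and $\iint|e|^2\tilde\rho\le Ch^{2m}$. So $\tilde\rho$ solves the Fokker–Planck equation with drift $\beta+e$. Now apply (F2) and (F1). ∎

### A.4 Proof of Theorem 1

By Lemma 2, the bridge exists for small $h$. It minimises $\mathbb E\Delta$. Apply the lower bound of Lemma 1 to the bridge and the upper bound to the competitor. For each fixed $m\ge3$, this gives

$$\mathbb E_{\mathbb P^\star}\|e\|^2\le Ch^{m+1}.\tag{21}$$

**The entropy bound.** Take $m=2k-1$. Relative to $\mathbb P^{(k)}$, the extra drift of $\mathbb P^\star$ is $e+D\nabla(U^{(m)}-U^{(k)})$. By (15),

$$|\nabla(U^{(m)}-U^{(k)})(t,X_t)|\le C\min\{1,(|Z_t|+h)^k\}\le C(\zeta^k+\|e\|).$$

So the extra drift has expected squared norm $O(h^{2k})$, and (F1) gives (9).

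**The coupling.** Take $m=3$. Under $\mathbb P^\star$, the process $B=\varepsilon^{-1/2}\int\sigma(X)^{-1}dM$ is a Brownian motion independent of $X_0$.

By (A2), $|h^{-1}\nabla V_0(a+hy)-\mathcal A^{-1}y|\le Ch|y|^2$. So (F3) and optimal transport give a function $Y_0$ of $X_0$ with law $\mathcal N(0,\mathcal A)$ and $\mathbb E|Z_0-hY_0|^2\le Ch^4$. Drive $Y$ by $B$, and put $G(t,z)=\beta(t,\varphi_t+z)-\dot\varphi_t-K_tz$. Then

$$d(Z-hY)=\big(K(Z-hY)+G(t,Z)+e\big)dt+\sqrt\varepsilon\,\big(\sigma(X)-\sigma(\varphi)\big)dB.\tag{22}$$

We have $|G|\le C\min\{(|z|+h)^2,|z|+h\}$, so $|G(t,Z_t)|\le C(\zeta^2+\|e\|)$. By Doob's inequality, the supremum of the martingale term has second moment $O(\varepsilon h^2)$. Gronwall's lemma and (21) give (10).

**The linear Gaussian case.** Here $H$ is quadratic and $V_{0,n}=V_{T,n}=0$ for $n\ge3$. All corrections vanish, and $\mathcal R=0$ for every $h>0$. Thus $\mathbb P^{(k)}=\mathbb G$, which is admissible by Proposition 2. Identity (16) shows that $\mathrm{KL}(\mathbb P|\mathbb Q)-\mathrm{KL}(\mathbb P|\mathbb G)$ is constant over admissible $\mathbb P$. Hence $\mathbb P^\star=\mathbb G$. ∎

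### A.5 Proof of Theorem 2

**The entropy asymptotics.** Take $m=5$, and use the coupling above with $Y_0=Z_0/h$. The martingale term in (22) vanishes. Hence

$$\|Z-hY\|_\infty\le C(\zeta^2+\|e\|),\qquad\|hY\|_\infty\le C\zeta.$$

For constant $\sigma$ we have

$$|\nabla_zG|\le C\min\{1,|z|+h\},\qquad|G(t,hy)-\delta q(t,y)|\le Ch^3(1+|y|)^3.$$

It follows that

$$|G(t,Z_t)-\delta q(t,Y_t)|\le C\min\{1,\zeta+\|e\|\}(\zeta^2+\|e\|)+C\zeta^3\le C(\zeta^3+\|e\|).$$

By (21),

$$\mathbb E\big\|e+G(\cdot,Z)-\delta q(\cdot,Y)\big\|^2\le Ch^6.\tag{23}$$

The extra drift of $\mathbb P^\star$ relative to $\mathbb G$ is $e+G$. So (F1) and (23) give (11). Pinsker's inequality gives the first total variation statement.

The antisymmetrised Jacobian of $y\mapsto D^{-1}q(t,y)$ is $(y\cdot\nabla)\Omega(\varphi_t)$, because $\nabla^2u_3$ is symmetric. Under the vorticity assumption, $q(t,\cdot)$ therefore has a nonzero quadratic part for some $t$ and every $\theta\in[0,1]$. So $\kappa_\theta>0$ on $[0,1]$, and its minimum is positive by continuity.

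**Singularity.** Consider a sequence with $\delta\to0$ and $\delta^2/\varepsilon\to\infty$. Then $\theta\to0$, and $h(Y_t-J_tY_0)$ is $O(\sqrt\varepsilon)=o(\delta)$ in $L^2$. By (22) and (23),

$$\frac{Z_t-J_tZ_0}\delta-Q_t(Z_0/h)\to0\ \text{ in }L^2,\qquad Q_t(y)=\int_0^tJ_tJ_s^{-1}q(s,J_sy)\,ds\,\Big|_{\theta=0}.$$

For some $t$, some coordinate $Q_t^j$ has degree exactly two. Otherwise, differentiating $J_t^{-1}Q_t$ in $t$ would show that $q$ has no quadratic part at $\theta=0$.

The statistic $\big(Z_0/h,\ (Z_t-J_tZ_0)^j/\delta\big)\in\mathbb R^{d+1}$ is an affine function of the path. Under any Gaussian path law it is Gaussian. Under the bridges, its laws $\mu_n$ converge weakly to the law $\mu$ of $(Y_0,Q^j_t(Y_0))$. The measure $\mu$ is carried by a Lebesgue-null graph and gives zero mass to every hyperplane.

It suffices to show that $\mathrm{TV}(\mu_n,\nu_n)\to1$ for any sequence of Gaussian laws $\nu_n$ on $\mathbb R^{d+1}$. After passing to a subsequence, one of two cases holds.

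- *The smallest covariance eigenvalue of $\nu_n$ tends to $0$.* Then $\nu_n$ gives mass tending to $1$ to a slab whose width tends to $0$. Along a further subsequence, these slabs either escape to infinity or converge locally to a hyperplane. Their $\mu_n$-mass tends to $0$, by tightness and the portmanteau theorem.
- *The smallest eigenvalue is bounded below.* Then the $\nu_n$ have uniformly bounded densities. Take an open neighbourhood of the graph with arbitrarily small Lebesgue measure. Its $\nu_n$-mass is uniformly small, and its $\mu_n$-mass tends to $1$.

In both cases the total variation distance tends to $1$. ∎

### A.6 Proof of Theorem 3

A linear change of variables makes $D=\mathrm{Id}$ and leaves (12) unchanged. Then $\dot p^i=-\nabla f(\varphi^i)^\top p^i$. By uniqueness for Hamilton's equations, $\bar p_0\ne0$ and $\bar p_T\ne0$. Let $I_*$ be the minimal action, and put

$$\xi=(X_0-a)/h,\qquad\eta=(X_T-b)/h,\qquad\Lambda_i=p^i_T\cdot\eta-p^i_0\cdot\xi.$$

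Set

$$\ell=\frac{(\bar p_T\cdot b')\sqrt{\bar p_0\cdot\mathcal A\bar p_0}}{\sqrt{\bar p_0\cdot\mathcal A\bar p_0}+\sqrt{\bar p_T\cdot\mathcal B\bar p_T}}.$$

The events $\mathsf E=\{\bar p_0\cdot\xi>\ell\}$ and $\mathsf F=\{\bar p_T\cdot\eta<\ell\}$ both have probability $\varpi$. We have $\Lambda_1-\Lambda_2=(\ell-\bar p_0\cdot\xi)+(\bar p_T\cdot\eta-\ell)$. So every random label $i\in\{1,2\}$ satisfies

$$\mathbb E\Lambda_i=\Lambda_*+\mathbb E\big[|\ell-\bar p_0\cdot\xi|;\ \{i=1\}\triangle\mathsf E\big]+\mathbb E\big[|\bar p_T\cdot\eta-\ell|;\ \{i=1\}\triangle\mathsf F\big],\tag{24}$$

where $\Lambda_*$ depends only on the fixed laws of $\xi$ and $\eta$.

**Upper bound.** With probability $\varpi$, set $i=1$ and draw $\xi,\eta$ independently, conditioned on $\mathsf E$ and $\mathsf F$ respectively. Otherwise set $i=2$ and use the complements. Let $X=\varphi^i+Z$, where $Z$ is a Brownian bridge with variance rate $\varepsilon$ from $h\xi$ to $h\eta$. This law has the required marginals, and $i$ is a function of $X_0$.

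Given $i$, compare $Z$ with Brownian motion of the same variance rate and initial law. The relative entropy is the average over $\xi$ of $\mathrm{KL}\big(\mathrm{Law}(\eta\mid i)\,|\,\mathcal N(\xi,\theta T\,\mathrm{Id})\big)$, which is at most $C/\theta$. By (F1), $dZ=e\,dt+dM$ with $\mathbb E\|e\|^2+\mathbb E\|Z\|_\infty^2\le C\delta$.

The drift added to $f$ is $v=p^i+e-\big(f(\varphi^i+Z)-f(\varphi^i)\big)$. Expanding the square gives

$$\tfrac12\mathbb E\|v\|^2=I_*+\mathbb E\int_0^T(p^i\cdot e+\dot p^i\cdot Z)\,dt+O(\delta)=I_*+h\Lambda_*+O(\delta).\tag{25}$$

In particular, the bridge exists.

**Lower bound.** Under $\mathbb P^\star$, write $dX=(f+v)\,dt+dM$. Define $x$ and $l$ by (20), and put $w=\dot x-f(x)$ and $\zeta=h|\xi|+h|\eta|+\|M\|_\infty$. Then

$$v-w=\dot l-\big(f(X)-f(x)\big)=O(\zeta).$$

By (25) and optimality, $\mathbb EI(x)\le I_*+O(h)$. Since $I(x)\ge I_*$, it follows that $I(x)\to I_*$ in $L^1$.

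Let $i$ label the instanton nearest to $x$ in the uniform norm, and set $r=\|x-\varphi^i\|_\infty+\|w-p^i\|$. Along any deterministic minimising sequence, $r\to0$. This follows from (F4), because weak convergence of $w$ together with convergence of its norm is strong convergence. Also $r^2\le C(1+I(x))$. Hence $\mathbb Er^2\to0$.

By convexity, $\frac12\|v\|^2\ge I(x)+\int w\cdot(v-w)\,dt$. Therefore

$$\begin{aligned}\tfrac12\|v\|^2&\ge I_*+\int_0^Tp^i\cdot\big(\dot l-\nabla f(\varphi^i)(M+l)\big)dt-C\zeta(r+\zeta)\\&=I_*+h\Lambda_i-\int_0^Tp^i\cdot dM-C\zeta(r+\zeta).\end{aligned}\tag{26}$$

The stochastic integral is formed for each fixed label and then evaluated at $i$. The last term has expectation $o(h)$.

The stochastic integral has expectation $\mathbb E\big[\mathbf 1_{\{i=1\}}\int_0^T\bar p\cdot dM\big]$. For any $\tau>0$, the two instantons differ on $[0,\tau]$. So $\{i=1\}$ agrees, up to probability $o(1)$, with an event determined by $X|_{[0,\tau]}$. By the martingale property and Cauchy–Schwarz, the expectation is at most $C\sqrt\varepsilon\,(\sqrt\tau+o(1))$ in absolute value. Since $\tau$ is arbitrary and $\varepsilon\le h^2$, it is $o(h)$.

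Comparing (25) with (26) gives $\mathbb E\Lambda_i\le\Lambda_*+o(1)$. The variable $\bar p_0\cdot\xi$ has a fixed law without atoms, so (24) implies $\mathbb P^\star(\{i=1\}\triangle\mathsf E)\to0$. Hence $\mathbb P^\star(i=1)\to\varpi$. Finally, $\|X-\varphi^i\|_\infty\to0$ in probability, which proves the theorem. ∎
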